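# Attaining the Curvature-Weighted Noise Limit: Efficient Scalar Step Sizes for SGD and a Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamza and Goel proposed Curvature-Weighted Gradient Diversity (CWGD) as a measure of the noise in mini-batch SGD. Their main theorem lowers a bound on the error floor by a factor $1+\alpha$. They ask whether a step-size rule can realise the full gain that the measure suggests.

We show that one can. With batch size $B$, a scalar multiplier in $[0,1]$ on the learning rate gives the last iterate of SGD the excess risk
$$(1+o(1))\,\frac{\mathbb E[\mathrm{CWGD}]}{4BT}.$$
No estimator has a smaller leading constant. The rule does not know the horizon $T$, and every step is taken along the current mini-batch gradient. We prove an explicit finite-time bound for quadratics with any positive definite Hessian and nondegenerate Gaussian noise. The same limit holds for smooth, possibly nonconvex, Polyak–Łojasiewicz objectives with a unique minimiser and nondegenerate finite-variance noise.

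We also determine when a rule must look at the current mean gradient. Consider rules that see only the past and the diversity within the current batch, as CWGD modulation does. On Gaussian quadratics with isotropic or curvature-aligned noise, they can attain the limit if and only if the dimension is at most four or the Hessian is a multiple of the identity.

## 1. Introduction

Consider SGD on a quadratic with Hessian $H$, extreme eigenvalues $0<\mu\le L$, and condition number $\kappa=L/\mu$. Write $\Delta_t=\mathbb E[f(x_t)-f(x^*)]$. For diagonal $H$ and per-sample noise $\mathcal N(0,\sigma^2I)$, Hamza and Goel [1] divide a base step $\bar\eta\le 1/(2L)$ by $1+\alpha\,\mathrm{CWGD}_t/\mathrm{CWGD}_0$. Their main theorem states
$$\Delta_T\le(1-\mu\bar\eta)^T\Delta_0+\frac{\bar\eta\,\sigma^2\operatorname{tr}H}{2\mu B(1+\alpha)}.\tag{1}$$

The floor in (1) does not vanish with $T$. It also does not involve the mean of their noise measure, which is $2\sigma^2\operatorname{tr}H^{-1}$. Their main open problem is to obtain the improvement factor $\rho=d/(\mu\operatorname{tr}H^{-1})$ associated with that mean.

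The difficulty is that a direction of curvature $\lambda$ calls for the step $1/(\lambda t)$, while one number must serve all directions. Our solution uses the randomness of the gradient direction. We keep a low-variance estimate of the gradient and step only as far as the current mini-batch gradient agrees with it. Over many steps, this selection steers all coordinates at once.

**Contributions.**

1. We replace the floor in (1) by $(1+O(T^{-1/2}))\operatorname{tr}(H^{-1}\Sigma)/(2BT)$, for any Hessian $H\succ0$ and noise covariance $\Sigma\succ0$ (Theorem 4.1). The leading constant is optimal (Proposition 3.2).
2. We characterise the Hessians for which this constant can be attained without seeing the current mean gradient. The answer changes between dimensions four and five (Theorem 4.2).
3. We extend the optimal constant to nonquadratic objectives and to non-Gaussian, state-dependent noise. No Hessian estimate is needed (Theorem 4.3).

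**What is not claimed.** Iterate averaging and matrix gains are known to attain this constant. Our contribution concerns what the scalar step size alone can achieve. The paper is theoretical and reports no experiments.

## 2. Background and Related Work

### 2.1 Schedules for the last iterate

For least squares with $B=1$ and $\Sigma\preceq\sigma^2H$, Ge et al. [2] obtain the noise term $O(d\sigma^2\log\kappa/T)$ when the horizon is known. Eigencurve [3] obtains $15\sigma^2(\sum_i\sqrt{s_i})^2/T$, where $s_i$ counts the eigenvalues in the $i$th dyadic band. The factor $(\sum_i\sqrt{s_i})^2$ ranges from $d$ to about $d\log_2\kappa$.

For an unknown horizon, [2, Theorem 4] gives an instance on which every prescribed sequence of steps in the stable range exceeds $d\sigma^2/T$ infinitely often, by nearly a condition number. In contrast, our Theorem 4.3 gives at most $(1+o(1))d\sigma^2/(2T)$ along a single run, on every such problem with finite fourth moments and $\Sigma\succ0$.

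Recent work finds rate-optimal schedules for power-law spectra [4], exact asymptotics for warmup-stable-decay [5], and exact worst-case bounds and optimal schedules for smooth convex objectives [6]. In all three, the steps are fixed in advance.

### 2.2 Efficient stochastic approximation

The optimal asymptotic covariance can be reached by averaging the iterates [7, 8] or by an estimated matrix gain [9]. ROOT-SGD [10] reaches it by moving along a recursive gradient estimate related to STORM [11]. These methods change the output or the direction of SGD. We borrow the estimator of [10] unchanged and use it only to choose a step length.

### 2.3 Step sizes from gradient agreement

Agreement between gradients drives Kesten's rule [12] and hypergradient descent [13]. Cautious optimizers [14] mask updates that disagree with the current gradient. Random pursuit [15] makes progress by line search along random directions, which is also the mechanism behind our rule. We know of no earlier proof that scalar steps yield the optimal constant for a general Hessian, nor of an earlier appearance of the threshold in Theorem 4.2.

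## 3. The Curvature-Weighted Noise Limit

### 3.1 Definitions

Let $G_t(x)$ be the mean gradient at $x$ of the $t$th batch of $B$ independent samples. SGD starts at a fixed $x_0\in\mathbb R^d$ and iterates
$$x_t=x_{t-1}-\eta_tg_t,\qquad g_t=G_t(x_{t-1}).$$
Let $H$ be the Hessian and $\Sigma$ the per-sample gradient covariance, both at $x^*$. Put
$$S=\Sigma/B,\qquad N=\operatorname{tr}(H^{-1}S),\qquad \|v\|_*^2=v^\top H^{-1}v.$$

For $B\ge2$, CWGD is the average of $\|g^{(i)}-g^{(j)}\|_*^2$ over pairs of per-sample gradients in a batch [1]. At $x^*$, each difference has mean zero and covariance $2\Sigma$. Hence
$$\frac{N}{2T}=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2BT}=\frac{\mathbb E[\mathrm{CWGD}]}{4BT}.$$

In the **Gaussian quadratic model**, $f(x)=\frac12x^\top Hx-b^\top x$ with $H\succ0$. A sample has gradient $Hx-b+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Thus $G_t(x)=\nabla f(x)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,S)$.

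**Definition 3.1 (Predictable rule).** In this model, a rule is *predictable* if each $\eta_t\in[0,1/(2L)]$ is a measurable function of the earlier batches, the differences between per-sample gradients in the current batch, and independent randomness.

Prescribed schedules in this range are predictable. So is the modulation of [1], with or without a cosine envelope.

The next statement is the standard Bayes calculation for a Gaussian mean.

**Proposition 3.2 (The limit).** In the Gaussian quadratic model, draw $b\sim\mathcal N(0,S/t_0)$ with $t_0>0$. Put $n_t=t+t_0$ and $\hat b_t=n_t^{-1}\sum_{s\le t}(b-\xi_s)$. Every output $\hat x$ computed from $T$ batches, even with $H$ and $\Sigma$ known, satisfies
$$\mathbb E[f(\hat x)-f(x^*)]=\frac{N}{2n_T}+\frac12\,\mathbb E\|H\hat x-\hat b_T\|_*^2.\tag{2}$$

*Proof.* Batch $s$ reveals only $b-\xi_s$ and the within-batch differences. The differences are independent of $b$ and of all the $\xi_s$. The posterior of $b$ is therefore $\mathcal N(\hat b_T,S/n_T)$. Take the posterior expectation of $f(\hat x)-f(x^*)=\frac12\|H\hat x-b\|_*^2$. ∎

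### 3.2 Connection to the factor $\rho$

For isotropic noise,
$$\frac N{2T}=\frac1\rho\cdot\frac{d\sigma^2}{2\mu BT}.$$
By (2) with $H=\mu I$, the second factor is the best leading term possible in a bound that uses only the smallest curvature. Attaining $N/(2T)$ therefore gains exactly $\rho$ over that benchmark, and no larger gain is possible.

We take this as the precise form of the question in [1]. A ratio of constant-step floors would not serve, since it can be made arbitrarily large by shrinking the step.

## 4. Main Theoretical Results

Given a deterministic envelope $\theta_t>0$, the **projection rule** sets $m_1=g_1$ and
$$m_t=g_t+\Bigl(1-\frac1t\Bigr)\bigl(m_{t-1}-G_t(x_{t-2})\bigr)\quad(t\ge2),\qquad
\eta_t=\theta_t\min\Bigl\{1,\frac{\langle m_t,g_t\rangle_+}{\|g_t\|^2}\Bigr\}.\tag{3}$$
We set $\eta_t=0$ if $g_t=0$.

**Theorem 4.1 (The limit is attained in every dimension).** In the Gaussian quadratic model, run (3) with $\theta_t\equiv\bar\eta\le1/(2L)$. Let
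$$D=\frac{\operatorname{tr}\Sigma}{\lambda_{\min}(\Sigma)},\qquad \tau=\frac{128D}{\mu\bar\eta},$$
so that $D=d$ for isotropic noise. For every $b$, every $x_0$ and every $T\ge6\tau\log\tau$,
$$\Delta_T\le\underbrace{(1-\mu\bar\eta)^{T/3}\Delta_0}_{\text{contraction}}+\Bigl(1+13\sqrt{\tau/T}\Bigr)\underbrace{\frac{\operatorname{tr}(H^{-1}\Sigma)}{2BT}}_{\text{noise limit}}.\tag{4}$$

The proof is in Appendix A. It shows that $x_t$ follows the empirical risk minimiser with mean squared error $O(t^{-2})$.

Averaging (4) over the prior of Proposition 3.2 gives Bayes risk $(1+o(1))N/(2T)$. The next theorem says exactly when a predictable rule can do the same.

**Theorem 4.2 (Threshold at dimension four).** In the Gaussian quadratic model, suppose that $\Sigma$ commutes with $H$. Fix $x_0$ and $t_0>0$, and draw $b\sim\mathcal N(0,S/t_0)$. Let $\mathcal R_T$ be the infimum of $\mathbb E[f(x_T)-f(x^*)]$ over predictable rules, which may depend on $H,\Sigma,t_0$ and $T$.

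- (a) If $d\le4$, or if $H$ is a multiple of the identity, then $T\mathcal R_T\to N/2$.
- (b) In every other case, $\liminf_{T\to\infty} T\mathcal R_T>N/2$.

The proof is in Appendix B. It uses (2) to reduce the question to steering a Gaussian random walk to the origin by a deadline.

Part (b) covers the main experiments of [1], where $d=50$, $\kappa>1$, $\Sigma=\sigma^2I$ and $b\sim\mathcal N(0,I)$. On those problems, no modulation based on within-batch diversity can attain the limit.

**Theorem 4.3 (Beyond quadratics).** Assume the following.

1. The gradient $\nabla f$ is $L$-Lipschitz, $f$ has a unique minimiser $x^*$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^*))$ for some $\mu>0$ and all $x$. Also, $\nabla f$ is differentiable at $x^*$, with derivative $H$.
2. The noise fields $\xi_t(x)=G_t(x)-\nabla f(x)$ are i.i.d. and centred, with $\mathbb E\|\xi_t(x)-\xi_t(y)\|^2\le\ell^2\|x-y\|^2$. The covariance $S$ of $\xi_t(x^*)$ is finite and positive definite.

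Run (3) with $\theta_t=\theta_1t^{-\beta}$, for any $\theta_1>0$ and $\beta\in(\frac12,1)$. With $\bar\xi_T=T^{-1}\sum_{t\le T}\xi_t(x^*)$,
$$T\,\mathbb E\|x_T-x^*+H^{-1}\bar\xi_T\|^2\to0\qquad\text{and}\qquad T\Delta_T\to N/2.$$
In particular, $\sqrt T(x_T-x^*)\Rightarrow\mathcal N(0,H^{-1}SH^{-1})$.

The proof is in Appendix C.

**Remark 4.4 (Comparison with (1)).** In the setting of [1], we have $\operatorname{tr}H\ge d\mu$ and $\operatorname{tr}H^{-1}\le d/\mu$. The noise term in (4) is therefore at most $4(1+\alpha)/(\mu\bar\eta T)$ times the floor in (1).

Our contraction exponent is $T/3$ rather than $T$. However, the contraction stated in (1) cannot hold for all $\alpha$. Fix $T$ and $x_0\ne x^*$, and let $\alpha\to\infty$. The steps tend to zero almost surely, so the left side tends to $\Delta_0$ by dominated convergence. The right side tends to $(1-\mu\bar\eta)^T\Delta_0$. None of our proofs uses (1).

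## 5. The Projection Rule: Algorithm and Estimator

### 5.1 The gradient estimator

Define
$$e_t=m_t-\nabla f(x_{t-1}),\qquad w_t=\nabla f(x_t)+e_t,\qquad \delta_t=e_t-e_{t-1}.$$
Then $e_1=\xi_1(x_0)$. For $t\ge2$ we have $m_t=w_{t-1}+\delta_t$, and (3) gives
$$te_t=(t-1)e_{t-1}+\xi_t(x_{t-1})+(t-1)\bigl(\xi_t(x_{t-1})-\xi_t(x_{t-2})\bigr).\tag{5}$$
In particular, the conditional mean of $\delta_t$ given the earlier batches is $-e_{t-1}/t$.

In the Gaussian quadratic model, $e_t=t^{-1}\sum_{s\le t}\xi_s$. There $w_t$ is the gradient at $x_t$ of the empirical risk of the first $t$ batches.

### 5.2 The projection step

Let $p(m,g)$ be the point of the segment $[0,g]$ closest to $m$. The update is $x_t=x_{t-1}-\theta_tp_t$ with $p_t=p(m_t,g_t)$. We measure progress by
$$h(m,g)=\max_{0\le r\le1}\bigl(2r\langle m,g\rangle-r^2\|g\|^2\bigr)=2\langle m,p\rangle-\|p\|^2,\qquad p=p(m,g).$$

**Proposition 5.1.** We have $\|p(m,g)\|^2\le h(m,g)\le\|m\|^2$, and
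$$h(w+\delta,g)\ge\tfrac12h(w,g)-2\|\delta\|^2.\tag{6}$$

*Proof.* The segment is convex and contains $0$, so $\langle m-p,p\rangle\ge0$. This gives $h\ge\|p\|^2$. Also $h=\|m\|^2-\|m-p\|^2\le\|m\|^2$. Finally, with $p=p(w,g)$,
$$h(w+\delta,g)\ge h(w,g)+2\langle\delta,p\rangle\ge h(w,g)-\tfrac12\|p\|^2-2\|\delta\|^2,$$
which implies (6). ∎

### 5.3 Full algorithm

**Algorithm 1.** For $t=1,2,\dots$:

1. Draw a batch and compute $g_t=G_t(x_{t-1})$. If $t\ge2$, also compute $G_t(x_{t-2})$ on the same batch.
2. Compute $m_t$ and $\eta_t$ from (3).
3. Set $x_t=x_{t-1}-\eta_tg_t$.

**Computational cost.** The method uses $O(d)$ memory and one extra batch gradient per step. It uses no extra samples. In the Gaussian quadratic model, $G_t(x_{t-2})=g_t+\eta_{t-1}Hg_{t-1}$. When $H$ is diagonal and known, as in [1], the extra work is therefore $O(d)$ per step.

## 6. Limitations

**1. Burn-in.** For isotropic noise and $\bar\eta=1/(2L)$, Theorem 4.1 requires $T$ of order $d\kappa\log(d\kappa)$ with a large constant. It does not cover the horizon $T=4000$ used in [1].

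**2. Nondegenerate noise.** The rule relies on the noise to offer every direction. We do not treat singular $\Sigma$.

**3. Scope of the threshold.** Theorem 4.2 concerns Bayes risk with known $H$, $\Sigma$ and $T$. We give no rate in (a) and do not compute the gap in (b).

**4. Nonconvexity.** Theorem 4.3 is asymptotic and assumes a unique minimiser. It does not cover overparameterised networks.

## 7. Discussion

A heuristic explains the number four. Measure distance from the posterior mean of $x^*$ in units of $T^{-1/2}$. A predictable rule cannot choose the direction of the noise, but it can let the iterate wander and stop when it comes close to that point.

For $d\ge3$, a walk started at a large distance $R$ hits a fixed small ball with probability of order $R^{2-d}$. Curvature can bring it back from distance $2R$ to $R$ in about $T/R^2$ steps. The search thus costs about $TR^{d-4}$ steps, which can be made $o(T)$ below dimension four. In dimension four, the proof gains the missing factor by spreading the effort over many scales $R$.

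## 8. Conclusion

The quantity $\mathbb E[\mathrm{CWGD}]/(4BT)$ is the optimal leading term for the risk of the last iterate of SGD with scalar steps. A rule that sees the current mean gradient attains it in every dimension. In the model of Theorem 4.2, the past and the batch diversity suffice only in dimension at most four or when all curvatures are equal.

## Appendix A. Complete Proof of Theorem 4.1

Put $V_t=\mathbb E\|w_t\|_*^2$, $q=1-\mu\bar\eta$ and $s=\sqrt{\lambda_{\min}(S)}$. Note that $\operatorname{tr}S=Ds^2\le LN$ and $\tau\ge256\kappa$.

**Step 1: Progress from a random direction.** We claim that for fixed $w,e$ and $\xi\sim\mathcal N(0,S)$,
$$\mathbb E\,h(w,w-e+\xi)\ge\frac{\|w\|^2-16\|e\|^4/s^2}{32D}.\tag{7}$$
Let $a=\|w\|$, which we may assume is positive. If $4\|e\|>a+s$, then $16\|e\|^2>4as$, and the right side of (7) is negative.

Otherwise write $g=w-e+\xi$. In the definition of $h$, use
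$$r=r_0\mathbf 1\{\langle w,\xi\rangle>0\},\qquad r_0=\frac a{8D(a+s)}.$$
Since $\|e\|\le(a+s)/4$,
$$\mathbb E[2r\langle w,g\rangle]=r_0\bigl(\langle w,w-e\rangle+\mathbb E|\langle w,\xi\rangle|\bigr)\ge r_0a\bigl(a-\|e\|+\sqrt{2/\pi}\,s\bigr)\ge\frac{r_0a(a+s)}2=\frac{a^2}{16D},$$
$$\mathbb E[r^2\|g\|^2]\le r_0^2\bigl((a+\|e\|)^2+Ds^2\bigr)\le2Dr_0^2(a+s)^2=\frac{a^2}{32D}.$$
Subtracting proves (7).

**Step 2: Per-step recursion.** Since $w_t=m_t-\bar\eta Hp_t$ and $\bar\eta L\le1$, we have
$$\|w_t\|_*^2\le\|m_t\|_*^2-\bar\eta\,h(m_t,g_t).$$
For $t\ge2$, substitute $m_t=w_{t-1}+\delta_t$, apply (6), and use $2\bar\eta\|\delta_t\|^2\le\|\delta_t\|_*^2$. This gives
$$V_t\le V_{t-1}-\frac2t\,\mathbb E[w_{t-1}^\top H^{-1}e_{t-1}]+2\,\mathbb E\|\delta_t\|_*^2-\frac{\bar\eta}2\,\mathbb E\,h(w_{t-1},g_t).$$
We bound the last three terms.

- Since $\mathbb E\|e_{t-1}\|_*^2=N/(t-1)$, the cross term is at most $V_{t-1}/\tau+\tau N/(t^2(t-1))$.
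- Since $\delta_t=(\xi_t-e_{t-1})/t$, we have $\mathbb E\|\delta_t\|_*^2=N/(t(t-1))$.
- Since $g_t=w_{t-1}-e_{t-1}+\xi_t$, inequality (7) applies conditionally on the past. The vector $e_{t-1}$ is Gaussian, so $\mathbb E\|e_{t-1}\|^4\le3(\operatorname{tr}S)^2/(t-1)^2$. With $\|w\|^2\ge\mu\|w\|_*^2$, we obtain
$$\frac{\bar\eta}2\,\mathbb E\,h(w_{t-1},g_t)\ge\frac2\tau V_{t-1}-\frac{3\bar\eta\operatorname{tr}S}{4(t-1)^2}\ge\frac2\tau V_{t-1}-\frac{3N}{8(t-1)^2}.$$

Hence, for $t\ge\tau$,
$$V_t\le\Bigl(1-\frac1\tau\Bigr)V_{t-1}+\frac{4N}{(t-1)^2}.\tag{8}$$

**Step 3: Forgetting the initial point.** Smoothness gives
$$f(x_t)\le f(x_{t-1})-\frac{\bar\eta}2\|\nabla f(x_{t-1})\|^2+\frac{\bar\eta}2\|p_t-\nabla f(x_{t-1})\|^2.$$
The definition of $p_t$ gives $\|p_t-m_t\|\le\|g_t-m_t\|$. Therefore
$$\|p_t-\nabla f(x_{t-1})\|\le\|\xi_t-e_t\|+\|e_t\|.$$
The two terms have second moments $(1-1/t)\operatorname{tr}S$ and $\operatorname{tr}S/t$. Thus $\Delta_t\le q\Delta_{t-1}+\bar\eta\operatorname{tr}S$, and so $\Delta_t\le q^t\Delta_0+\kappa N$. It follows that
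$$V_t\le4\Delta_t+2N/t\le4q^t\Delta_0+6\kappa N.\tag{9}$$

**Step 4: Combining the bounds.** Use (9) at $t=\lceil T/2\rceil\ge\tau$, and (8) afterwards:
$$V_T\le4q^{T/2}\Delta_0+6\kappa Ne^{-(T-1)/(2\tau)}+\frac{16\tau N}{T^2}\le4q^{T/2}\Delta_0+\frac{17\tau N}{T^2}.$$
The second inequality uses $\tau\ge256\kappa$, together with $T^2e^{-T/(2\tau)}\le36(\log\tau)^2/\tau<5$ for $T\ge6\tau\log\tau$.

Let $\epsilon=4\sqrt{\tau/T}\le1$. Since $2\Delta_T=\mathbb E\|w_T-e_T\|_*^2$, Young's inequality gives
$$\Delta_T\le(1+\epsilon)\frac N{2T}+\frac{V_T}\epsilon\le\Bigl(1+12.5\sqrt{\tau/T}\Bigr)\frac N{2T}+\sqrt{T/\tau}\,q^{T/2}\Delta_0.$$
With $u=\mu\bar\eta T$, we have $\sqrt{T/\tau}\,q^{T/6}\le\sqrt{u/128}\,e^{-u/6}\le1$. This proves (4). ∎

## Appendix B. Complete Proof of Theorem 4.2

In this appendix, $c$ and $C$ are positive constants that depend only on $H,S,t_0,x_0$. The horizon $T$ is large. We use radial test functions in the manner of Lamperti's recurrence criteria [16].

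### B.1 Reduction to a controlled walk

Let $\mathcal F_t$ be generated by $b-\xi_1,\dots,b-\xi_t$, the within-batch differences of all batches, and the rule's independent randomness. A predictable step $\eta_t$ is $\mathcal F_{t-1}$-measurable.

By the posterior calculation in Proposition 3.2, the innovation $\nu_t=\hat b_{t-1}-(b-\xi_t)$ is independent of $\mathcal F_{t-1}$. Its law is $\mathcal N(0,\gamma_t^2S)$, where $\gamma_t^2=1+1/n_{t-1}$. Moreover,
$$\hat b_t=\hat b_{t-1}-\nu_t/n_t,\qquad g_t=Hx_{t-1}-\hat b_{t-1}+\nu_t.$$

Define the observable state $W_t=\sqrt T\,S^{-1/2}(x_t-H^{-1}\hat b_t)$ and the control $a=T\eta_t\in[0,T/(2L)]$. Since $S$ commutes with $H$,
$$W_t=\Bigl(I-\frac aTH\Bigr)W_{t-1}+A\zeta_t,\qquad A=\frac{\gamma_t}{\sqrt T}(aI-J),\qquad J=\frac T{n_t}H^{-1}.\tag{10}$$
Here $\zeta_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. For $T/2\le t\le T$, we have $\gamma_t^2\in[1,2]$ and $T/n_t\in[\frac12,2]$.

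By (2),
$$T\,\mathbb E[f(x_T)-f(x^*)]=\frac{TN}{2n_T}+\frac12\,\mathbb E[W_T^\top HSW_T].$$
As $HS\succ0$, it suffices to show that $\inf\mathbb E\|W_T\|^2$ tends to zero in case (a) and stays bounded away from zero in case (b).

Below, $W'$ denotes the result of one step of (10) from a fixed state $W$ with a fixed control $a$, at a time $t\in[T/2,T]$.

### B.2 Proof of part (b)

Let $\varphi(X)=(1+\|X\|^2)^{-1}$. Then $\nabla\varphi=-2\varphi^2X$ and $\nabla^2\varphi=-2\varphi^2I+8\varphi^3XX^\top$. Since $d\ge5$,
$$\|\nabla^2\varphi\|\le6\varphi^2,\qquad \operatorname{tr}\nabla^2\varphi\le-2(d-4)\varphi^2\le-2\varphi^2.$$

**Step 1: No control raises $\varphi$ quickly.** We show that for all $W$ and $a$,
$$\mathbb E\varphi(W')-\varphi(W)\le C/T.\tag{11}$$
For $u\in[0,1]$, put $M_u=(I-uaH/T)W$ and $X_u=M_u+\sqrt uA\zeta$. Gaussian integration by parts gives
$$T\frac d{du}\mathbb E\varphi(X_u)=\mathbb E\Bigl[-a\langle HW,\nabla\varphi(X_u)\rangle+\frac{\gamma_t^2}2\operatorname{tr}\bigl((aI-J)^2\nabla^2\varphi(X_u)\bigr)\Bigr].$$
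Write $\varphi=\varphi(X_u)$. The second term is at most $(-a^2+Ca+C)\varphi^2\le-\frac12a^2\varphi^2+C$. The first is at most
$$2La\|W\|\|X_u\|\varphi^2\le\tfrac12a^2\varphi^2+2L^2\|W\|^2\varphi.$$
Since $\|M_u\|\ge\|W\|/2$, it remains to show that $\|M_u\|^2\,\mathbb E\varphi(X_u)\le C$ for $u>0$.

If $a\le2\|J\|$, then $\|A\|\le C$. The pointwise bound $\|M_u\|^2\varphi(X_u)\le2+2\|A\zeta\|^2$ then suffices.

If $a>2\|J\|$, then $P=\sqrt uA$ is invertible with condition number at most $2$. The function $\|\cdot\|^{-2}$ is superharmonic for $d\ge4$, so $\mathbb E\|y+\zeta\|^{-2}\le\|y\|^{-2}$. Hence
$$\mathbb E\varphi(X_u)\le\|P^{-1}\|^2\,\mathbb E\|P^{-1}M_u+\zeta\|^{-2}\le4/\|M_u\|^2.$$
This proves (11).

**Step 2: Near the origin, every control lowers $\varphi$.** Let $\|W\|\le\delta\le\frac14$ and $M=M_1$. First,
$$\varphi(M)-\varphi(W)\le\|W\|^2-\|M\|^2\le2La\delta^2/T.$$
Next, for any $y$, put $z=1+\|M\|^2+\|y\|^2$. Since $\|M\|\le\frac14$,
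$$\frac{\varphi(M+y)+\varphi(M-y)}2=\frac1{z-4\langle M,y\rangle^2/z}\le\frac1{1+\|M\|^2+\|y\|^2/2}\le\varphi(M)-\frac{\min\{\|y\|^2,1\}}{10}.$$
Taking $y=A\zeta$ and averaging gives
$$\mathbb E\varphi(W')\le\varphi(M)-c\min\{\|A\|^2,1\}.$$

The matrices $I$ and $H^{-1}$ are linearly independent, so $\|aI-J\|\ge c(1+a)$. As $(1+a)/T\le C$, it follows that $\min\{\|A\|^2,1\}\ge c(1+a)/T$. For a small enough fixed $\delta$, we conclude that
$$\mathbb E\varphi(W')-\varphi(W)\le-c/T\qquad\text{whenever }\|W\|\le\delta.\tag{12}$$

**Step 3: Conclusion.** Outside this ball, $1-\varphi$ is bounded below by a positive constant. So (11) and (12) give, for all $W$ and $a$,
$$\mathbb E\varphi(W')-\varphi(W)\le\frac{-c+C(1-\varphi(W))}T.$$
Under any predictable rule, $y_t=1-\mathbb E\varphi(W_t)\ge0$ therefore satisfies
$$y_t\ge(1-C/T)\,y_{t-1}+c/T\qquad(T/2\le t\le T).$$
Thus $\mathbb E\|W_T\|^2\ge y_T\ge(c/C)(1-e^{-C/2})$. ∎

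### B.3 Proof of part (a)

If $H=LI$, take $\eta_1=0$ and $\eta_t=1/(Ln_t)$ for $t\ge2$. Then $A=0$ for $t\ge2$, so $W_T=(n_1/n_T)W_1$ and $\mathbb E\|W_T\|^2=O(1/T)$.

From now on, let $d\le4$.

**Step 1: Cooling and resting.** To *cool* from time $s$, use $\eta_{s+j}=1/(\mu(j+2\kappa))\le1/(2L)$ for $j\ge1$. In (10), the matrix multiplying the state then has norm $1-1/(j+2\kappa)$, and $\|A\|\le C\sqrt T/(j+2\kappa)$. So $(j+2\kappa)^2\|W_{s+j}\|^2$ grows by at most $CT$ per step in conditional expectation. Hence
$$\mathbb E[\|W_{s+n}\|^2\mid\mathcal F_s]\le C\|W_s\|^2/n^2+CT/n.\tag{13}$$

To *rest*, use $\eta_t=0$. After time $T/2$, resting makes $W_t$ a martingale whose increments have conditional second moment at most $C/T$.

**Step 2: Searching.** Fix $\delta\in(0,\frac14)$. For $\Lambda\ge\delta^{-2}$, $\epsilon\in(0,\frac12]$ and $k=2-\epsilon$, define the control and the test function
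$$a=\Lambda\|W\|^k,\qquad \psi(W)=r^{-k}+r^{-4},\qquad r=\max\{\|W\|,\delta/2\}.$$
Note that $0<\psi\le32\delta^{-4}$.

We claim that for every sufficiently large $\Lambda$ there are $\epsilon$ and $C_*$ such that, for large $T$ and $\delta<\|W\|<\sqrt T$,
$$\mathbb E\psi(W')-\psi(W)\ge\frac{\mu\Lambda}T,\qquad \mathbb E\|W'\|^2-\|W\|^2\le\frac{C_*}T.\tag{14}$$
In this step, $O(\cdot)$ and $o(\cdot)$ are uniform in $W$ and $t$, with $\delta,\Lambda,\epsilon$ fixed.

In the stated range $r=\|W\|$. With $\eta=a/T$, we have
$$\eta+\|A\|/r=O(T^{-\epsilon/2}),\qquad r^{-k}\bigl(\eta+\|A\|^2/r^2\bigr)=O(1/T).\tag{15}$$
In particular, the step is admissible for large $T$.

Expand $\psi$ to second order in $Y=W'-W=-\eta HW+A\zeta$. There are three errors.

- On $\{\|Y\|\le r/2\}$, the Taylor remainder is $O(r^{-k-3}\|Y\|^3)$. Its expectation is $o(1/T)$ by (15).
- By (15) and the Gaussian tail bound, $\{\|Y\|>r/2\}$ has probability smaller than every negative power of $T$. The function $\psi$ is bounded, and its Taylor polynomial has bounded second moment. So this event contributes $o(1/T)$.
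- The mean of $Y$ contributes $O(\eta^2r^{-k})=o(1/T)$ to the quadratic term.

Therefore
$$T\bigl(\mathbb E\psi(W')-\psi(W)\bigr)=-a\langle HW,\nabla\psi\rangle+\frac{\gamma_t^2}2\operatorname{tr}\bigl((aI-J)^2\nabla^2\psi\bigr)+o(1).\tag{16}$$

The first term is at least $k\mu\Lambda\ge\frac32\mu\Lambda$. The Laplacian of $r^{-j}$ is $j(j+2-d)r^{-j-2}$. Because $d\le4$,
$$\operatorname{tr}\nabla^2\psi\ge-2\epsilon r^{-k-2}+8r^{-6}.$$
Since $a\ge1$ and $r>\delta$, the terms containing $J$ have total absolute value at most $Kar^{-k-2}$. Here $K$ depends on $\delta$, but not on $\Lambda$ or $\epsilon$. So (16) is at least
$$\tfrac32\mu\Lambda-2\epsilon\Lambda^2r^{-\epsilon}+\bigl(4a^2r^{-6}-Kar^{-k-2}\bigr)-o(1).$$
Minimising the bracket over $a$ bounds it below by $-K^2r^{2-2k}/16\ge-K^2/(16\delta^2)$. Also $r^{-\epsilon}\le1/\delta$. Choosing first $\Lambda$ large, then $\epsilon$ small, then $T$ large proves the first part of (14).

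For the second part, (10) gives
$$T\bigl(\mathbb E\|W'\|^2-r^2\bigr)\le-\mu\Lambda r^{k+2}+C\Lambda^2r^{2k}+C.$$
The right side is bounded above in $r$, because $2k<k+2$.

**Step 3: The rule.** Put $n=\lfloor\delta T\rfloor$ and $s=T-2n\ge T/2$. Cool from time $0$ to time $s$. Since $\|W_0\|^2\le CT$, inequality (13) gives $\mathbb E\|W_s\|^2\le C$.

Then search until the first time $\vartheta\ge s$ at which $\|W_\vartheta\|\le\delta$, or $\|W_\vartheta\|\ge\sqrt T$, or $\vartheta=s+n$. Call the search a success if $\|W_\vartheta\|\le\delta$. Optional stopping in (14) gives
$$\mathbb E[\vartheta-s]\le\frac{32T}{\delta^4\mu\Lambda},\qquad \mathbb E\|W_\vartheta\|^2\le C+C_*.$$
By Markov's inequality, the probability of failure is at most
$$\frac{32T}{\delta^4\mu\Lambda n}+\frac{C+C_*}T.$$
This is at most $\delta^2$ once $\Lambda$, and then $T$, are large enough.

After a success, rest until time $T$. This case contributes at most $\delta^2+C\delta$ to $\mathbb E\|W_T\|^2$.

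After a failure, rest until time $s+n$ and then cool for $n$ steps. By (13), this case contributes at most $C(C+C_*)/n^2+C\delta^2T/n$.

The rule is predictable, and it satisfies $\limsup_T\mathbb E\|W_T\|^2\le C\delta$ with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof. ∎

## Appendix C. Complete Proof of Theorem 4.3

Translate so that $x^*=0$ and $f(0)=0$. For a smooth function with a unique minimiser, the Polyak–Łojasiewicz inequality implies $f(x)\ge\frac\mu2\|x\|^2$ [17, Theorem 2 and its proof]. Consequently $H\succeq\mu I$, and
$$\mu\|x\|\le\|\nabla f(x)\|,\qquad \frac{\|\nabla f(x)\|^2}{2L}\le f(x)\le\frac{\|\nabla f(x)\|^2}{2\mu}.\tag{17}$$

Constants $c,C>0$ may depend on the problem, on $x_0$ and on the envelope, but not on time. Call a function $\omega$ *negligible* if $\omega(e)=\|e\|^2k(\|e\|)$, where $k\ge0$ is bounded and nondecreasing with $k(0+)=0$. Sums and positive multiples of negligible functions are negligible.

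In Steps 1 and 2, the vectors $x$ and $e$ are fixed and $w=\nabla f(x)+e$. By (17), $\|x\|\le(\|w\|+\|e\|)/\mu$.

**Step 1: A potential.** Let $\Phi(x,e)=f(x)+\langle e,x\rangle+\frac12\|e\|_*^2$. We claim that for some negligible $\omega$,
$$c\|w\|^2-\omega(e)\le\Phi(x,e)\le C\|w\|^2+\omega(e).\tag{18}$$
Fix a large constant $K$. If $\|w\|\ge K\|e\|$, then $f(x)$ is comparable to $\|w\|^2$ by (17), and $|\langle e,x\rangle|\le2\|w\|^2/(K\mu)$. So (18) holds without $\omega$.

If $\|w\|<K\|e\|$, then $\|x\|\le C\|e\|$. In this region,
$$\Phi(x,e)-\tfrac12\|w\|_*^2=f(x)-\tfrac12\|\nabla f(x)\|_*^2+\langle e,x-H^{-1}\nabla f(x)\rangle$$
is $O(\|e\|^2)$. By differentiability of $\nabla f$ at $0$, it is uniformly $o(\|e\|^2)$ as $e\to0$. This proves (18).

**Step 2: Progress from a random direction.** We claim that for some $\gamma>0$, after enlarging $\omega$,
$$\mathbb E\,h(w,G_t(x))\ge\gamma\|w\|^2-\omega(e).\tag{19}$$

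For unit vectors $u$, the map $(u,x)\mapsto\mathbb E\,h(u,G_t(x))$ is continuous. Indeed, $h$ is continuous, $0\le h(u,\cdot)\le1$, and $G_t$ is continuous in mean square. The map is positive at $x=0$, because $\langle u,G_t(0)\rangle$ is centred with positive variance. By compactness, there are $\gamma_1>0$ and $c_0\in(0,\frac12]$ such that it is at least $\gamma_1$ whenever $\|x\|\le3c_0/\mu$.

There are three cases.

- Suppose $\|e\|\le c_0$ and $0<\|w\|\le2c_0$. Rescaling $r$ shows that $h(w,g)\ge\|w\|^2h(w/\|w\|,g)$. The expectation is thus at least $\gamma_1\|w\|^2$.
- Suppose $\|w\|\ge2\max\{c_0,\|e\|\}$. Then $\langle w,\nabla f(x)\rangle\ge\frac12\|w\|^2$, and $\mathbb E\|G_t(x)\|^2\le C(1+\|x\|^2)\le C_1\|w\|^2$ for some $C_1\ge1$. The choice $r=1/(2C_1)$ gives expectation at least $\|w\|^2/(4C_1)$.
- Otherwise $\|w\|^2\le4\|e\|^2\mathbf 1\{\|e\|>c_0\}$, and the right side is negligible.

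Since $h\ge0$, these cases prove (19).

**Step 3: Per-step recursion.** Put
$$u_t=\mathbb E\|w_t\|^2,\qquad v_t=\mathbb E\|e_t\|^2,\qquad F_t=\mathbb E\,\Phi(x_t,e_t).$$
These are finite by induction, since $\|x_t-x_{t-1}\|\le\theta_t\|m_t\|$.

We have $\mathbb E\|x_t\|^2\le C(u_t+v_t)$. Also $\|w_t-m_t\|\le L\theta_t\|m_t\|$, so $\mathbb E\|x_t-x_{t-1}\|^2\le4\theta_t^2u_t$ for large $t$. Since $1/t\le C\theta_t$ and $\theta_{t-1}\le2\theta_t$, identity (5) gives, for large $t$,
$$\mathbb E\|\delta_t\|^2\le C(1+v_{t-1})/t^2+C\theta_t^2u_{t-1}.$$

The function $\Phi(\cdot,e_t)$ is $L$-smooth and has gradient $m_t$ at $x_{t-1}$. Once $L\theta_t\le1$, it follows that
$$\Phi(x_t,e_t)\le\Phi(x_{t-1},e_{t-1})+\langle x_{t-1}+H^{-1}e_{t-1},\delta_t\rangle+\tfrac12\|\delta_t\|_*^2-\frac{\theta_t}2h(m_t,g_t).$$
The conditional mean of $\delta_t$ is $-e_{t-1}/t$, so the inner product has expectation at most $C(u_{t-1}+v_{t-1})/t$. Applying (6) and (19) gives
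$$F_t\le F_{t-1}-\Bigl(\frac{\gamma\theta_t}4-\frac Ct-C\theta_t^2\Bigr)u_{t-1}+\theta_t\,\mathbb E\omega(e_{t-1})+\frac{Cv_{t-1}}t+\frac C{t^2}.$$
Now use $t\theta_t\to\infty$, $\theta_t\to0$ and the upper bound in (18). For large $t$,
$$F_t\le(1-c\theta_t)F_{t-1}+C\theta_ty_t,\qquad y_t=\mathbb E\omega(e_{t-1})+\frac{v_{t-1}+1/t}{t\theta_t}.\tag{20}$$

We solve this as in Chung's lemma [18]. Take $t_1$ so large that (20) holds and $0\le(1-c\theta_t)t^2/(t-1)^2\le1-c\theta_t/2$ for all $t>t_1$. If $y_t\le K/t$ for $t_1<t\le T$, induction gives
$$F_t\le\frac{2CK}{ct}+\frac{t_1^2|F_{t_1}|}{t^2}\qquad(t_1\le t\le T).\tag{21}$$

**Step 4: The estimator error is asymptotically a sample mean.** Let $Z_t=e_t-\bar\xi_t$. By (5), $tZ_t$ is a martingale with increments
$$\xi_t(x_{t-1})-\xi_t(0)+(t-1)\bigl(\xi_t(x_{t-1})-\xi_t(x_{t-2})\bigr).$$
The bounds at the start of Step 3 therefore give
$$t^2\,\mathbb E\|Z_t\|^2\le C+C\sum_{s<t}\bigl(v_s+s^2\theta_s^2u_s\bigr).\tag{22}$$

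Let $M_T=1+\max_{t\le T}tv_t$. For $2\le t\le T$ we have $y_t\le CM_T/t$. Then (21) and the lower bound in (18) give $u_t\le CM_T/t$ for all $t\le T$. The finitely many early times are absorbed into $C$.

Substituting in (22) and using $\frac12<\beta<1$,
$$T\,\mathbb E\|Z_T\|^2\le CM_T\Bigl(\frac{1+\log T}T+T^{1-2\beta}\Bigr)=o(1)\,M_T.$$
Thus $Tv_T\le2\operatorname{tr}S+o(1)M_T$, which forces $M_T$ to be bounded. It follows that $T\,\mathbb E\|Z_T\|^2\to0$.

**Step 5: The sharp constant.** By the central limit theorem, $t\|\bar\xi_t\|^2$ converges in law. Its mean is $\operatorname{tr}S$, which is also the mean of the limit, so the sequence is uniformly integrable. By Step 4, so is $t\|e_t\|^2$. Since $e_t\to0$ in probability, we get $t\,\mathbb E\omega(e_t)\to0$.

Hence $ty_t\to0$. We may now apply (21) with arbitrarily small $K$, by taking $t_1$ large. This gives $\limsup tF_t\le0$, and (18) then gives $tu_t\to0$. Because $\nabla f(x_t)+\bar\xi_t=w_t-Z_t$,
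$$t\,\mathbb E\|\nabla f(x_t)+\bar\xi_t\|^2\to0.\tag{23}$$

By (17) and (23), $t\|x_t\|^2$ is uniformly integrable and $x_t\to0$ in probability. Both $\|\nabla f(x)-Hx\|^2$ and $|f(x)-\frac12x^\top Hx|$ are bounded by negligible functions of $x$. Their expectations at $x_t$ are therefore $o(1/t)$.

The first of these estimates turns (23) into $t\,\mathbb E\|x_t+H^{-1}\bar\xi_t\|^2\to0$. The second then gives $t\Delta_t\to\frac12\operatorname{tr}(H^{-1}S)$. The limit law follows from the central limit theorem for $\bar\xi_t$. ∎
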